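# A Complexity Study of the Lifted Subtour and Admissible Flow Cuts for the Time-dependent Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abeledo, Pessoa, Uchoa and Fukasawa introduced two exponential families of cuts for the time-dependent traveling salesman problem: lifted subtour elimination cuts and admissible flow constraints. We ask whether a linear program of polynomial size can enforce them. Separating the lifted subtour cuts is NP-complete, and every valid formulation that implies them and is symmetric in the cities has exponential size. Nevertheless, a non-symmetric formulation of polynomial size implies all of them, together with all admissible flow constraints on rectangular node sets. For arbitrary node sets, every valid linear formulation that implies the admissible flow constraints has exponential size.

## 1. The Time-dependent Traveling Salesman Problem (TDTSP)

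In the TDTSP, a tour leaves a depot and visits $n$ cities, and the cost of an arc depends on the position it takes in the tour. Abeledo, Pessoa, Uchoa and Fukasawa [1] studied its polytope on the formulation of Picard and Queyranne [14]. With their cuts, they solved all their deliveryman instances with up to 76 vertices without branching.

## 2. Motivation

**I.** Of the three families used in those experiments, only the triangle cliques have a polynomial separation algorithm in [1]. Lifted subtour cuts are separated by integer programming, and admissible flow constraints (AFCs) are sought on heuristically chosen node sets. A recent exact algorithm still separates cuts of both kinds heuristically [17].

**II.** The classical subtour constraints are all implied by a compact multicommodity flow formulation. Is there an analogue for these two families? Such a formulation may imply other valid inequalities too, so hardness of separation does not rule it out.

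**III.** The answer depends on the shape of the node sets and on symmetry.

- Separating the lifted subtour cuts is NP-complete (Theorem 1).
- Symmetric formulations implying them have size $2^{\Omega(n)}$ (Theorem 2).
- A formulation constructible in polynomial time implies them, and implies every AFC on a rectangle (Theorem 3).
- Formulations implying the AFCs on arbitrary node sets have size $2^{\Omega(n)}$ (Theorem 4).

## 3. Picard & Queyranne formulation

Let $N=\{1,\dots,n\}$. The layered graph has a node $(v,t)$ for each city $v\in N$ and position $1\le t\le n$. It also has a source $0$ at position $0$ and a sink $T$ at position $n+1$. For $i\ne j$, the arc $(i,j,t)$ goes from $(i,t)$ to $(j,t+1)$, belongs to *layer* $t$, and carries flow $x^t_{ij}$.

The relaxation PQ consists of the unit flows from $0$ to $T$ that send total flow 1 through the copies of each city. Its integer points are the tours $\pi=(v_1,\dots,v_n)$, with $v_0=0$ and $v_{n+1}=T$. Their convex hull is $P_n$. We keep the variables at $0$ and $T$, which [1] eliminates.

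For $S\subset N$ with $1<|S|<n$, the **lifted subtour elimination cut** is

$$\sum_{t=0}^{n-|S|}\ \sum_{i\notin S,\ j\in S}x^t_{ij}\ \ge\ 1. \tag{1}$$

Now let $X$ be a set of nodes other than $0$ and $T$. An arc $e$ entering $X$ and an arc $f$ leaving $X$ are *compatible* if some tour uses $e$ and then first leaves $X$ through $f$. Equivalently, some path without repeated cities starts with $e$, ends with $f$, and has its inner nodes in $X$.

For a set $E$ of entering arcs, let $A(E)$ be the set of leaving arcs compatible with some arc of $E$. The **AFC** is

$$x(E)\le x(A(E)). \tag{2}$$

It is *rectangular* if $X=S\times[a,b]$ for a set $S$ of cities and an interval of positions.

The two-cycle cuts and the square AFC facets of [1] are rectangular. The rectangular AFCs also imply (1). To see this, take $X=(N\setminus S)\times[1,n]$ and let $E$ be the arcs from $0$ into $X$. Every arc of $A(E)$ enters $S$ in one of the layers $1,\dots,n-|S|$. Adding the flow from $0$ to $S$ to both sides of (2) gives (1).

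A **formulation** is a linear system in $x$ and any additional variables whose projection on $x$ contains $P_n$. Its *size* is its number of inequalities. It *implies* the inequalities valid for that projection.

Both lower bounds use the following observation of Yannakakis [19]. Given a formulation of size $r$, choose a feasible lift of each tour $\pi$, and let $\sigma_i(\pi)\ge0$ be the slack of inequality $i$ at that lift. By Farkas' lemma, the slack of any implied inequality at $\pi$ is

$$\lambda_0+\sum_{i=1}^r\lambda_i\sigma_i(\pi), \tag{3}$$

where the $\lambda_i\ge0$ do not depend on $\pi$.

## 4. Lifted subtour elimination cuts

### 4.1 Separation

**Theorem 1.** *It is NP-complete to decide whether a rational point of PQ violates a lifted subtour cut. This holds even for points that satisfy all ordinary subtour constraints and all two-cycle cuts.*

*Proof.* Membership in NP is clear. We reduce from minimum bisection [7]. The input is a graph on a set $V$ of even size $\nu\ge4$ and an integer $0\le K<\nu^2$. The question is whether some $B\subset V$ with $|B|=\nu/2$ has $\operatorname{cut}(B)\le K$.

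Let $N=V\times\mathbb Z_5$, so $n=5\nu$, and put $\delta=4(K+1)/\nu^4\le4/\nu^2$. For $1\le t<n$, define the $V\times V$ matrix

$$M_t=(1-\eta_t)I+\frac{\eta_t}{\nu}\mathbf 1\mathbf 1^{\top}-\gamma_tL,$$

where $L$ is the Laplacian of the graph and:

- $\eta_t=(2-\delta)/4$ for $t\le4$, $\eta_t=1/2$ for $t>n/2$, and $\eta_t=0$ otherwise;
- $\gamma_5=\nu^{-3}$, and $\gamma_t=0$ otherwise.

Each $M_t$ is doubly stochastic, with diagonal entries at least $1/2$. In layer $t$, send $M_t(u,v)/n$ from city $(u,i)$ to city $(v,i+1)$. Send $1/n$ on each arc at $0$ and $T$. This gives a point of PQ. Its support contains no two-cycle, so the two-cycle cuts hold.

Let $U=N\setminus S$ and $U_i=\{u:(u,i)\in U\}$. Write $M_t(B,B')$ for the sum of the entries in $B\times B'$. Cut (1) becomes

$$\sum_{t=1}^{|U|}d_t\ge|U|,\qquad\text{where } d_t=\sum_{i\in\mathbb Z_5}M_t(U_i,V\setminus U_{i+1}).$$

Suppose the $U_i$ are not all equal. If $|U_i|>|U_{i+1}|$ for some $i$, then $d_t\ge1$ by double stochasticity. Otherwise the $U_i$ have equal sizes and $U_i\not\subseteq U_{i+1}$ for at least two indices. Two diagonal entries then give $d_t\ge1$. In both cases the cut holds.

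Now let $U=B\times\mathbb Z_5$ and $\beta=|B|$. The cut reads

$$H\,\frac{\nu-\beta}{\nu}+\frac{\operatorname{cut}(B)}{\beta\nu^3}\ge1,\qquad H=2-\delta+\tfrac52\max\{0,\beta-\nu/2\}.$$

- If $\beta<\nu/2$, it holds because $(2-\delta)(1/2+1/\nu)\ge1$.
- If $\beta=\nu/2+i$ with $1\le i\le\nu/2-1$, it holds because $H\ge2+2i$ and $(1+i)(\nu-2i)\ge\nu$.
- If $\beta=\nu/2$, it is equivalent to $\operatorname{cut}(B)\ge K+1$.

So a cut is violated exactly when the required bisection exists.

In the last case, $\sum_{t\le|U|}d_t$ falls short of $|U|$ by at most $5\nu\delta/4$. The next layer has $d_t=5\nu/8$, which is larger. Hence all ordinary subtour constraints hold. ∎

By the equivalence of optimization and separation [9], linear optimization over PQ with exactly the cuts (1) added is NP-hard under Turing reductions.

### 4.2 Symmetric formulations

Call a formulation *symmetric* if the permutation group of $N$ acts on its variables, relabelling the cities in $x$ and permuting the additional variables, so as to preserve its sets of inequalities and equations. The multicommodity formulations of Godinho, Gouveia and Pesneau [8] are examples.

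**Theorem 2.** *For large $n$, a symmetric formulation implying all lifted subtour cuts has size at least $\binom{n}{\lfloor n/7\rfloor}$.*

*Proof.* Let $k=\lfloor n/7\rfloor$ and suppose the size is less than $\binom nk$. Fix $S$ with $s=|S|=\lfloor n/2\rfloor$. Call the first $q=n-s+1$ positions the *prefix* and the other $s-1$ the *suffix*.

Associate with a tour the word $w\in\{0,1\}^n$ that marks the positions of $S$. The slack $h(w)$ of (1) is the number of runs of ones in the prefix, minus 1.

*Step 1: $h$ is a nonnegative combination of conjunctions, each fixing at most $k$ bits of $w$.*

Lift one tour, and obtain the lifts of all the others by the group action. Then $\sigma_i$ is invariant under the stabilizer of inequality $i$, whose index is less than $\binom nk$.

We use the following lemma from [19]: for $k<n/4$, such a subgroup contains all even permutations that fix pointwise some set $K_i$ with $|K_i|\le k$.

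Average (3) over the permutations that preserve $S$. This leaves $h$ unchanged. Let $\tau$ transpose two cities of $S\setminus K_i$. Then $\sigma_i$ has the same average as $(\sigma_i+\sigma_i\circ\tau)/2$, and the latter depends only on the positions of the cities in $K_i$. It is therefore a nonnegative combination of indicators of placements of $K_i$. The average of such an indicator is a positive multiple of a conjunction on $|K_i|$ bits.

*Step 2: every conjunction with a positive coefficient fixes at least two defects.*

A *defect* is a one in the prefix or a zero in the suffix. A word with $j$ prefix ones has $j-1$ suffix zeros.

If a conjunction fixes no suffix zero and at most one prefix one, it accepts a word with $j=1$. If its only fixed defect is a suffix zero, it accepts a word with $j=2$ and adjacent prefix ones, since $k<q/2-1$. In both cases it accepts a word with $h=0$, so its coefficient is zero.

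*Step 3: comparison of two averages.*

Let $\mu_j$ be the uniform distribution on words with $j$ prefix ones. Consider a conjunction $C$ with a positive coefficient and $\mu_2(C)>0$. Suppose it fixes $a$ ones and $a'$ zeros in the prefix, and $b$ zeros and $b'$ ones in the suffix. Then $a\le2$, $b\le1$ and $a+b\ge2$. For $j=2,3$,

$$\mu_j(C)=\frac{\binom{q-a-a'}{j-a}}{\binom qj}\cdot\frac{\binom{s-1-b-b'}{j-1-b}}{\binom{s-1}{j-1}}.$$

Hence

$$\frac{\mu_3(C)}{\mu_2(C)}=\frac{6}{(3-a)(2-b)}\Big(1-\frac{a'}{q-2}\Big)\Big(1-\frac{b'}{s-2}\Big)\ge3\Big(1-\frac{k}{s-2}\Big)=\frac{15}7-o(1).$$

Summing over the conjunctions gives $\mathbb E_{\mu_3}h\ge(15/7-o(1))\,\mathbb E_{\mu_2}h$. But $\mathbb E_{\mu_3}h\le2$ and $\mathbb E_{\mu_2}h=1-2/q$, a contradiction for large $n$. ∎

## 5. Rectangular admissible flow constraints

**Theorem 3.** *One can construct, in time polynomial in $n$, a formulation that implies every rectangular AFC, for every choice of $E$. In particular, it implies every lifted subtour cut.*

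*Idea of the proof.* Any $|S|+1$ positions contain a city outside $S$. A monotone formula for a threshold function lets a linear program name such a city, using the same variables for all sets $S$. Each rectangular AFC is then a telescoping sum of inequalities, one per layer, each needing only boundedly many such names.

### 5.1 The formulation

For each $k\le n$ there is a formula $\varphi_k$ of polynomial size, with binary AND and OR gates and leaves labelled by cities, that is true exactly on the sets of at least $k$ cities. It can be built in polynomial time by unfolding the sorting network of depth $O(\log n)$ of Ajtai, Komlós and Szemerédi [2].

For each interval $I\subseteq[1,n]$, take a separate copy $\Phi_I$ of $\varphi_{|I|}$. The *atoms* are symbols $z_{v,t}$ for the nodes $(v,t)$, and symbols $u_g$ for the gates and leaves of all the $\Phi_I$. Consider the equations

$$\begin{gathered}\sum_vz_{v,t}=1,\qquad\sum_tz_{v,t}=1,\qquad u_g=1\ \text{ at each root},\\ u_g=u_{g'}=u_{g''}\ \text{ at an AND gate},\qquad u_g=u_{g'}+u_{g''}\ \text{ at an OR gate},\end{gathered}\tag{4}$$

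where $g'$ and $g''$ are the children of $g$. A pair $\{u_\ell,z_{v,t}\}$ is *forbidden* if $\ell$ is a leaf of $\Phi_I$ labelled $v$ and $t\notin I$.

We linearize products of atoms as in Sherali and Adams [16]. There is a variable $Y(m)\ge0$ for each set $m$ of at most 102 atoms. The constraints are PQ and:

- $Y(\emptyset)=1$, and $Y(m)=0$ if $m$ contains a forbidden pair;
- $\sum_ac_aY(m\cup\{a\})=c_0Y(m)$, for each equation $\sum_ac_aa=c_0$ of (4) and each $|m|<102$;
- $x^t_{ij}=Y(\{z_{i,t},z_{j,t+1}\})$, omitting the atom of $0$ or $T$ in the two end layers.

Every tour lifts to this system. Let $z$ record its positions. The formula $\Phi_I$ is true on the cities that the tour places in $I$. Mark its root, both children of each marked AND gate, and one true child of each marked OR gate. Let $u$ indicate the marks, and let $Y(m)$ be the product of the atoms in $m$. Marked leaves are true, so no forbidden pair occurs.

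### 5.2 Questions

Fix a feasible $(x,Y)$ and a nonempty set $S$ with $s=|S|$.

If $|I|>s$, then $\Phi_I$ is false on $S$. Select its root, both children of each selected OR gate, and one false child of each selected AND gate. The set $\Lambda(I,S)$ of selected leaves has all its labels outside $S$. Moreover, (4) implies $\sum_{\ell\in\Lambda(I,S)}u_\ell=1$.

A *question* is one of the following sets of atoms, whose elements are its *answers*:

- $\{z_{v,t}\}_v$, which asks for the city at position $t$;
- $\{z_{v,t}\}_t$, which asks for the position of city $v$;
- $\{u_\ell\}_{\ell\in\Lambda(I,S)}$ with $|I|=s+1$, which asks for a city outside $S$ placed in $I$.

Every question $Q$ satisfies

$$\sum_{a\in Q}Y(m\cup\{a\})=Y(m)\qquad(|m|<102). \tag{5}$$

If $m$ already contains an answer to $Q$, that term of (5) equals $Y(m)$ and the other terms vanish. So a set with positive $Y$ contains at most one answer to each question.

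Consider a decision tree that asks at most 51 questions, and identify each branch with its set of answers. By (5), $Y$ is a probability distribution on the branches. For two such trees, $Y(m\cup m')$ is a joint distribution on pairs of branches, and its marginals are the two separate distributions.

A *scenario* is a tour together with a choice, for each $1\le t\le n$, of a position $p_t$ such that

$$t\le p_t\le t+s,\qquad v_{p_t}\notin S.$$

We set $p_t=n+1$ if $t+s>n$. Otherwise such a position exists by counting. A tree obtains $p_t$ with two questions: it asks for a city outside $S$ in $[t,t+s]$, and then for the position of that city.

Suppose two trees use the third kind of question only in this way. Then **every pair of branches with $Y(m\cup m')>0$ agrees with some scenario.** Indeed, its $z$-atoms form a partial injection, which extends to a tour. The exclusion of forbidden pairs makes each requested $p_t$ valid, and the remaining $p_t$ can be chosen freely.

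### 5.3 One inequality per layer

**Lemma 1.** *Fix $X=S\times[a,b]$ and a set $E$ of entering arcs. There are functions $r_0,\dots,r_{n+1}$ from scenarios to $\{0,1\}$ with the following properties.*

1. *$r_0=r_{n+1}=0$, and each other $r_q$ is computed by a tree with at most 51 questions that first asks for $v_q$.*
2. *In every scenario and for $0\le q\le n$, the arc $g$ of the tour in layer $q$ satisfies*

$$[g\in E]+r_q\le r_{q+1}+[g\in A(E)]. \tag{6}$$

*Proof.* Let $F$ be the set of leaving arcs not in $A(E)$.

Suppose $e=(i,j,t)$ enters $X$, $f=(k,l,t')$ leaves $X$, $t'\ge t+2$, and $i,j,k,l$ are distinct. Counting the cities available for the inner nodes shows that $e$ and $f$ are compatible exactly when

$$t'-t+[i\in S]+[l\in S]\le s. \tag{7}$$

Here $i\in S$ is possible only for $t=a-1$, and $l\in S$ only for $t'=b$.

*The intervals.* In a given scenario, call an interval of positions $[y,w)$ *good* if $v_w\notin S$ and the tour uses no arc of $F$ in layers $y,\dots,w-1$.

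Call a layer $t\in[0,n-1]$ *free* if $F$ has no arc in layers $t+1,\dots,t+s$. Freeness does not depend on the scenario. We take two types of intervals.

*Type 1.* For each maximal run $t_1,\dots,t_2$ of free layers, take $[t_1+1,p_{t_2+1})$. It is good, because $F$ avoids layers $t_1+1,\dots,t_2+s$. If the tour uses an arc of $E$ in a layer $t$ of the run, then $t+1\le p_{t_2+1}$. Equality is impossible, since $v_{t+1}\in S$. So the interval contains $t+1$.

*Type 2.* For each arc $e=(i,j,t)\in E$ of the tour in a non-free layer, take $[t+1,w)$. Here $w=p_t$ if $i\in S$, and $w=p_{t+1}$ otherwise. Then

$$t+1<w\le t+s+1-[i\in S].$$

This interval is good. Let $f=(k,l,t')$ be an arc of the tour leaving $X$, with $t<t'<w$. If $t'=t+1$, the tour itself shows that $f$ is compatible with $e$. Otherwise $i,j,k,l$ are distinct, and $v_w\notin S$ gives $t'+[l\in S]\le w-1$. Thus (7) holds, and $f\notin F$.

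*The inequality.* Put $r_q=1$ exactly when $(v_q,q)\in X$ and $q$ lies in one of these intervals.

If $g\in E$, then $r_q=0$ and $r_{q+1}=1$, so (6) holds. Suppose instead that $r_q=1$, with $q$ in the good interval $[y,w)$. If $g$ leaves $X$, then $g\in A(E)$. If it does not, then $v_{q+1}\in S$, so $q+1<w$ and $r_{q+1}=1$. In all other cases the left side of (6) is zero.

*The questions.* If a run of free layers ends at $t_2<n-1$, then $F$ has an arc in layer $t_2+s+1$. The next run therefore starts at $t_2+s+1$ or later. So the ranges $[t_1+1,t_2+s]$ are disjoint, and only one run can give a Type 1 interval containing $q$. Testing it takes two questions.

A Type 2 interval containing $q$ comes from an arc $e\in E$ in a non-free layer $t$ with $q-s\le t<q$. Choose, when they exist:

- an arc $f^-\in F$ in the largest possible layer $t^-\le q$;
- an arc $f^+\in F$ in the smallest possible layer greater than $q$.

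These choices do not depend on the scenario. Since $t$ is not free, one of the two arcs lies in layers $t+1,\dots,t+s$. It is incompatible with $e$. By (7), either it shares a city with $e$, or

$$t\in\{t^--1,\ a-1,\ b-s\}.$$

Ask for the positions of the at most four cities of $f^-$ and $f^+$. This leaves at most $8+3=11$ candidate layers. For each, two questions identify the arc of the tour and two more identify $w$. Including the question for $v_q$, the total is at most $1+2+4+44=51$. ∎

*Proof of Theorem 3.* The system of Section 5.1 can be written down in polynomial time. Let $\bar r_q$ be the expected output of the tree for $r_q$ under $Y$.

Under the joint distribution of the trees for $r_q$ and $r_{q+1}$, the arc in layer $q$ has distribution $x^q$, by (5). Every pair of branches with positive probability agrees with a scenario, and so satisfies (6). Taking expectations,

$$x^q(E)+\bar r_q\le\bar r_{q+1}+x^q(A(E)).$$

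Summing over $q=0,\dots,n$ gives (2). ∎

**Corollary.** *For arbitrary rational costs, one can compute in polynomial time a TDTSP lower bound at least as large as the bound of PQ with all rectangular AFCs.*

This is consistent with Theorem 1, because the formulation may also cut off points that satisfy all these AFCs.

## 6. General admissible flow constraints

**Theorem 4.** *Every formulation that implies all AFCs with $|E|=1$, on arbitrary sets $X$, has size $2^{\Omega(n)}$. No symmetry is assumed.*

The bound is tight up to the constant in the exponent, since dynamic programming over subsets gives a formulation of $P_n$ of size $2^{O(n)}$.

*Idea of the proof.* We find AFCs whose slack counts badly filled pairs of positions. If (3) had few terms, most of their weight would be insensitive to local changes. Such terms would give too much slack to a tour with many bad pairs. The counting scheme follows Rothvoss [15].

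*Proof.*

*Step 1: the inequalities.* For $c=1,\dots,M$, where $3M+1\le n$, call the pair of positions $\{3c-1,3c\}$ a *slot*. Assign a fixed city to each other position, and call the remaining $2M$ cities *items*.

A *packing* $B$ places the items bijectively in the slot positions, and so defines a tour. A *colouring* $C=(J,W)$ is a set $J$ of slots and a set $W$ of items. A slot is *bad* if it is outside $J$ and contains an item of $W$. Let $f(C,B)$ be the number of bad slots minus 1.

Suppose $|W|=2|J|+1$. Let $X$ consist of:

- the fixed cities, at their assigned positions;
- all items, at the positions of slots in $J$;
- the items outside $W$, at the positions of the other slots.

Let $E$ contain only the arc from $0$ to the first fixed city. No tour has all its inner nodes in $X$, because $W$ does not fit in the slots of $J$. So $A(E)$ contains no arc into $T$.

The AFC and $x\ge0$ therefore imply that the flow leaving $X$ in layers below $n$ is at least $x(E)$. The tour of a packing leaves $X$ in those layers exactly once per bad slot, so its slack is $f(C,B)$. Adding $x\ge 0$ to the formulation costs only $O(n^3)$ inequalities. If $r$ is the resulting size, (3) gives nonnegative functions with

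$$f(C,B)=\sum_{\rho=0}^r\alpha_\rho(C)\beta_\rho(B)\qquad\text{whenever }|W|=2|J|+1. \tag{8}$$

*Step 2: a structure of constant size.* Put $k=100$. A *cell* $c$ consists of a slot and two items $w_c,s_c$. Let $\Omega$ have $k$ *plain* cells and $k-1$ *marked* cells.

The colouring $C^*$ takes the marked slots as $J$ and all the $w_c$ as $W$. The packing $B^*$ puts $(w_c,s_c)$ in slot $c$. Thus $|W|=2|J|+1$ and $f(C^*,B^*)=k-1$.

A *core* $H$ consists of two plain cells and one marked cell. There are $\binom k2(k-1)$ cores. For each one, identify $\Omega\setminus H$ with a fixed structure $\Gamma$ having $k-2$ cells of each kind.

On $\Gamma$, let $0$ denote the empty colouring and $1$ the colouring inherited from $C^*$. Both have $|W|=2|J|$. Fix a packing $b_0$ of $\Gamma$ that puts all the $w_c$ in marked slots. Call the pair $(1,b_0)$, and the pairs $(0,b)$ for all packings $b$, *quiet*. A quiet pair has no bad slot.

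Let $C_H^a$ and $B_H^b$ agree with $C^*$ and $B^*$ on $H$, and equal $a$ and $b$ on $\Omega\setminus H$. Then $f(C_H^a,B_H^b)=1$ for every quiet pair $(a,b)$.

*Step 3: a random background.* Choose $M$ to be the number of slots in $\Omega$ together with $m-1$ copies of $\Gamma$. Take $m$ as large as possible, so that $m=\Theta(n)$.

Identify the actual slots and items with those of this union, uniformly at random. Give each copy of $\Gamma$ an independent fair bit $\xi_i$. Let $\omega$ denote the identification and the bits. Given $\omega$, fill the copies independently:

- if $\xi_i=0$, use the packing $b_0$ and a uniform colouring from $\{0,1\}$;
- if $\xi_i=1$, use the colouring $0$ and a uniform packing.

For a colouring $C$ of $\Omega$ with $|W|=2|J|+1$ and a packing $B$ of $\Omega$, let $\bar\alpha_\rho(C)$ and $\bar\beta_\rho(B)$ be the averages of $\alpha_\rho$ and $\beta_\rho$ over this filling.

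Given $\omega$, the colouring and the packing of the copies are independent, and they create no bad slot. Hence

$$f(C,B)=\sum_\rho\bar\alpha_\rho(C)\bar\beta_\rho(B). \tag{9}$$

In particular, for a quiet pair $(a,b)$, the numbers $P_H^{a,b}(\rho)=\bar\alpha_\rho(C_H^a)\bar\beta_\rho(B_H^b)$ form a probability distribution.

Call $\rho$ *flat for $H$* if

$$\bar\alpha_\rho(C_H^1)\ge\tfrac12\bar\alpha_\rho(C_H^0)>0\qquad\text{and}\qquad\bar\beta_\rho(B_H^b)\ge\tfrac12\bar\beta_\rho(B_H^{b_0})>0\ \text{ for all }b.$$

*Step 4: most of the weight is flat.* Put $\varepsilon=\log(r+1)/m$. We claim that, for each core $H$,

$$\mathbb E_\omega\,P_H^{0,b_0}(\rho\text{ is not flat for }H)=O(\sqrt\varepsilon), \tag{10}$$

with a constant depending only on $k$.

Treat $\Omega\setminus H$ as an $m$-th copy of $\Gamma$, with its own fair bit $\xi_m$, and fill it by the same rule. On $H$, use $C^*$ and $B^*$. The resulting pair $(C,B)$ always has $f=1$. By (8), we may draw $\rho$ with probability $\alpha_\rho(C)\beta_\rho(B)$.

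Let $Z_i$ be the filling of copy $i$. The $Z_i$ are independent given $(\omega,\xi_m)$, so their mutual informations with $\rho$ satisfy

$$\sum_{i=1}^mI(\rho;Z_i\mid\omega,\xi_m)\le I(\rho;Z_1,\dots,Z_m\mid\omega,\xi_m)\le\log(r+1).$$

The identification is uniform, so the $m$ copies are exchangeable. Thus the term for $i=m$ is at most $\varepsilon$.

Given $\omega$, $\xi_m$ and $Z_m=(a,b)$, the law of $\rho$ is $P_H^{a,b}$. Each possible value of $(\xi_m,Z_m)$ has probability at least a positive constant. By Pinsker's inequality, each of these laws is within expected $\ell_1$-distance $O(\sqrt\varepsilon)$ of the law of $\rho$ given only $(\omega,\xi_m)$.

The pair $(0,b_0)$ occurs under both values of $\xi_m$. The triangle inequality therefore gives, for every quiet pair,

$$\mathbb E_\omega\big\|P_H^{a,b}-P_H^{0,b_0}\big\|_1=O(\sqrt\varepsilon).$$

If $\rho$ is not flat and $P_H^{0,b_0}(\rho)>0$, then $P_H^{a,b}(\rho)<\frac12P_H^{0,b_0}(\rho)$ for some quiet pair. Summing over the constantly many quiet pairs proves (10).

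*Step 5: for any $\omega$, each $\rho$ is flat for fewer than $6k$ cores.* Suppose $\rho$ is flat for $H$ and $H'$, where $|H\cap H'|\le1$. Then $\bar\alpha_\rho(C_H^0)>0$. Also $\bar\beta_\rho(B)>0$ for every packing $B$ of $\Omega$ that agrees with $B^*$ on $H'$.

Write $H=\{c_1,c_2,c_3\}$ with $c_3$ marked. We change $B^*$ on two cells outside $H'$.

- If $c_3\notin H'$, we may assume $c_2\notin H'$. Put $w_{c_2},w_{c_3}$ in slot $c_3$, and $s_{c_2},s_{c_3}$ in slot $c_2$.
- If $c_3\in H'$, then $c_1,c_2\notin H'$. Put $w_{c_1},w_{c_2}$ in slot $c_1$, and $s_{c_1},s_{c_2}$ in slot $c_2$.

In both cases $c_1$ is the only bad slot under $C_H^0$. So $f(C_H^0,B)=0$, which contradicts (9).

Hence any two cores for which $\rho$ is flat share at least two cells. There are at most $1+3(2k-4)<6k$ such cores.

*Step 6: counting.* Suppose $\varepsilon$ is smaller than a suitable positive constant. By (10), there is an $\omega$ for which the flat indices have $P_H^{0,b_0}$-probability at least $1/2$, on average over the cores.

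We have $C^*=C_H^1$, and $B^*=B_H^b$ for some $b$. So whenever $\rho$ is flat for $H$,

$$\bar\alpha_\rho(C^*)\bar\beta_\rho(B^*)\ge\tfrac14P_H^{0,b_0}(\rho).$$

Sum this over all flat pairs $(\rho,H)$. By Step 5 and (9),

$$\frac18\binom k2(k-1)\le6k\,f(C^*,B^*)=6k(k-1).$$

This gives $k\le97$, a contradiction. Therefore $\varepsilon$ is at least a positive constant, and $r=2^{\Omega(n)}$. ∎

## 7. Earlier work

We know of no published hardness result or compact formulation for either family. The methods have the following origins.

- **Karchmer and Wigderson [12]:** the two markings of a monotone formula used in Section 5.
- **Hrubeš [10]; Bazzi, Fiorini, Huang and Svensson [4]; Fiorini, Huynh and Weltge [5]:** the passage from Boolean formulas to nonnegative factorizations and linear relaxations. Section 5 applies that idea to windows of a tour. Lemma 1 is the additional step that handles all rectangles and all sets $E$.
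- **Yannakakis [19]:** the method for symmetric formulations. **Kaibel, Pashkovich and Theis [11]** showed that symmetry can increase formulation size superpolynomially. Theorems 2 and 3 give a gap between polynomial and exponential size for implying a family of cuts.
- **Fiorini, Massar, Pokutta, Tiwary and de Wolf [6]; Rothvoss [15]:** exponential lower bounds for exact TSP formulations. These do not give Theorem 4, where the projection may be much larger than $P_n$. Our cores and their intersection argument are adapted from Rothvoss's proof for matchings. The information argument follows Bar-Yossef et al. [3] and Braun and Pokutta [13].

## 8. Computational remarks

The polynomial in Theorem 3 has very large degree, and we do not propose that formulation for practical use.

For the lifted subtour cuts alone, size $O(n^{9.3})$ suffices. Use Valiant's monotone formulas of size $O(n^{5.3})$ for threshold functions [18], whose construction is probabilistic. Start from PQ, and for each $k$ attach a flow to each node of $\Phi_{[1,k]}$:

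- the root carries $x$;
- AND gates copy their flow, and OR gates split it;
- a leaf labelled $v$ carries a nonnegative combination of $0$–$T$ paths that visit $v$ by position $k$.

The leaf condition takes $O(n^3)$ inequalities, using two copies of the layered graph. Tours lift by the marking of Section 5.1. For $k=n-|S|+1$, the flow $x$ is the sum of the flows at the leaves in $\Lambda([1,k],N\setminus S)$. All these leaves are labelled by cities of $S$, which gives (1).

Theorem 4 concerns formulation size only. Whether general AFCs can be separated in polynomial time is not settled here.
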